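# Proportional Refinement: Randomized Seed Rankings for Every Community and Every Budget in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seed ranking for influence maximization should serve all parts of a network, even when the budget and the communities are unknown. We determine how well this can be done in polynomial time under the independent cascade model. For any $\lambda\in[0,1]$, our algorithm samples a ranking of a network with $n$ nodes and $m$ edges in expected time $O((m+n)\varepsilon^{-7}\log^2 n)$, using $O(n)$ working memory. Two guarantees hold at every budget $k$, with probabilities taken over both the ranking and the cascade. First, the top $k$ nodes achieve a fraction $1-e^{-(1-\lambda)}-\varepsilon$ of the optimal spread. Second, the members of *every* set $C$ of nodes receive, on average, a fraction $1-e^{-\lambda}-\varepsilon$ of the activation probability that any fixed set of at most $k|C|/n$ seeds would give them. Unless NP = RP, no polynomial-time algorithm improves on this curve, even for a single budget. Randomization is necessary for the second guarantee.

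## 1 INTRODUCTION

Ranking-based algorithms for influence maximization order the nodes once, and a user with budget $k$ seeds the top $k$. Yadav and Rajkumar [22] asked whether such an algorithm can be scalable, respect the diversity of the population, and lose little influence. Their algorithm, DAIM, never sees community labels and has a parameter $\lambda$ that trades influence for diversity. They study its convergence and evaluate it experimentally, leaving the quality of its output open.

We answer their question with a different algorithm, and we measure diversity by whom the seeds reach. Without labels, any set of nodes might be a community. We therefore allow every set $C$ to claim $k|C|/n$ of the $k$ seeds and to place them wherever it likes. A random ranking is *$\beta$-proportional* if, for every such claim, the members of $C$ already receive on average a fraction $\beta$ of the activation probability they would get from it. The ranking is *$\alpha$-influential* if the expected spread of every prefix is within a factor $\alpha$ of optimal.

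Our main result is that, under the independent cascade model and assuming NP ≠ RP, the boundary of what polynomial time can achieve is

$$(1-\alpha)(1-\beta)=1/e .$$

Every point of this curve can be approached in near-linear expected time, by one random ranking that works for all budgets.

The difficulty is that there are exponentially many communities, and the guarantee concerns ratios of probabilities that may be tiny. Our algorithm never estimates these probabilities. Instead, nodes cast random *ballots*, which name each candidate seed with probability exactly proportional to a suitable ratio. A rarely reached node needs many trials to fill its ballot, but its trials are correspondingly cheap.

### 1.1 Summary of Contributions

(1) For arbitrary monotone submodular utilities, we show that there is a random ranking that is $(1-1/e)$-proportional at all budgets (Section 4).

(2) For the independent cascade model, we give PropRank, which comes within $\varepsilon$ of any point of the curve in near-linear expected time and $O(n)$ working memory (Sections 5 and 6).

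(3) We show that the curve cannot be beaten unless NP = RP, even for one budget and a weaker notion of proportionality (Section 7).

(4) We show that fixed rankings cannot guarantee any $\beta>0$ (Section 3). If claims are scaled down by a constant, a good fixed ranking can be found in expected polynomial time from a value oracle (Section 8).

## 2 RELATED WORK

The first line of related work concerns scalability. [13] showed that greedy achieves $1-1/e$ for total spread, and [3] introduced reverse reachable sets. [11] stop a reverse search once it meets a previously chosen seed. Recently, [19, 23] removed the dependence of the running time on the budget. We borrow from [23] the idea of setting aside a few random seeds to control the running time. These algorithms give no guarantee to communities, and our endpoint $\lambda=0$ does not improve their running times.

The second line concerns fair seed selection. [21] proposed that each of a given list of groups should do as well as it could with a proportional share of the seeds. [17] optimize welfare functions of given groups, and [18] make that approach scalable. [10] maximize the smallest activation probability of an individual, and [2] study maximin fairness for lotteries over seed sets. These works fix the budget, and none gives a proportional guarantee to all subsets of nodes.

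The third line concerns the *core* of a committee election, which is where our benchmark comes from. For divisible public goods with linear utilities, maximizing Nash welfare gives personalized prices that certify the core [8]. For submodular utilities and one budget, [15] obtain a 2-approximate fractional core by local search. [14] obtain factor 2 for fixed committees, with an additive slack equal to the value of one candidate. That slack is vacuous here, since one seed can activate any given node. Stable lotteries and their rounding are due to [6, 12], and proportional rankings for approval ballots to [20].

The work closest to ours in aim is [22], which builds on IMRank [5]. It observes that IMRank's scores are a column-stochastic matrix applied to the all-ones vector. In other words, each node distributes one unit among itself and its influencers. We keep this structure and change how the unit is distributed. We also use the analyses of greedy and continuous greedy [4, 16], the concave Poisson relaxation of coverage [7], and multiplicative weights [1].

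## 3 PRELIMINARIES

Let $G=([n],P)$ be a directed graph with $n\ge3$ nodes and $m$ edges. In the independent cascade (IC) model, each edge $(i,j)$ is live independently with probability $P_{ij}$. A seed set $S$ activates the nodes that it reaches along live edges. Let $f_v(S)$ be the probability that $v$ is activated, and put
$$I(S)=\sum_v f_v(S),\qquad \mathrm{OPT}_k=\max_{|S|\le k}I(S).$$
For a random ranking, let $S_k$ be its top $k$ nodes and let $u_v(k)=\mathbb E f_v(S_k)$. For a vector $x$ indexed by nodes, write $x(T)=\sum_{i\in T}x_i$.

**Definition 3.1.** A *community* is any nonempty $C\subseteq[n]$. A *plan* for $C$ at budget $k$ is any $T\subseteq[n]$ with $|T|\le k|C|/n$. A random ranking is

- *$\alpha$-influential* if $\mathbb E I(S_k)\ge\alpha\,\mathrm{OPT}_k$ for all $k\in[n]$;
- *$\beta$-proportional* if, for all $k\in[n]$, all $C$ and all plans $T$,
$$\frac1{|C|}\sum_{v\in C}\min\Big\{1,\frac{u_v(k)}{f_v(T)}\Big\}\ge\beta,$$
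where a term with $f_v(T)=0$ counts as 1;
- *weakly $\beta$-proportional* if, for all such $k,C,T$, some $v\in C$ has $u_v(k)\ge\beta f_v(T)$.

The weak notion is the approximate core without additive slack, and it follows from $\beta$-proportionality. Two natural variants of the definition cannot be met.

**Proposition 3.2.** *(i) On some networks, every random ranking gives some community only an $O(n^{-1/2})$ fraction of the expected number of activated members that one of its plans gives.*

*(ii) For every $\beta\in(0,1]$, there is a network on which no fixed ranking is weakly $\beta$-proportional.*

*Proof.* (i) Take $s^2$ isolated nodes and $s$ out-stars with $s$ nodes each. All edges have probability 1, and $k=2$. Some star contains a seed with probability at most $2/s$. Let $C$ consist of this star and the isolated nodes. In expectation at most 4 members of $C$ are activated. The centre of the star is a plan for $C$ and activates $s$ members.

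(ii) Fix $0<\rho<\beta$. Take two disjoint copies of a network with four hubs and four groups of eight nodes. Hub $j$ has an edge of probability $\rho^{(g-j)\bmod4}$ to each node of group $g$. Then $n=72$, and at $k=3$ any 24 nodes may claim one seed.

One copy contains at most one seed. If it contains the seed hub $j$, then hub $j+1$ (mod 4) is better by a factor $1/\rho$ for the 24 nodes in groups $g\ne j$. Otherwise, at least 31 of its group nodes are never activated, and any of its hubs reaches them with positive probability. □

### 3.1 Audiences and Prices

An *audience* is a nonempty set $a$ of nodes, with utility $f_a=\frac1{|a|}\sum_{v\in a}f_v$. Write $u_a(k)=\mathbb Ef_a(S_k)$. We work with a finite family of audiences that have positive weights $w_a$ summing to 1.

In the *$\lambda$-family*, each singleton has weight $\lambda/n$ and the audience $[n]$ has weight $1-\lambda$. Audiences of weight zero are dropped.

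A *reverse reachable set* $R_a$ consists of the nodes with a live path to a uniformly random root in $a$, including the root. Thus $f_a(S)=\Pr[S\cap R_a\neq\emptyset]$.

**Definition 3.3.** *Prices* are numbers $p_{ai}\ge0$ with $\sum_aw_ap_{ai}\le1$ for every node $i$. We write $p_a(T)=\sum_{i\in T}p_{ai}$.

Define
$$\psi(y)=\begin{cases}y/e,&0\le y\le1,\\ e^{-1/y},&y\ge1.\end{cases}$$
This function is increasing, concave and $(1/e)$-Lipschitz, with $\psi(0)=0$ and $\psi\le1$. It also satisfies $\psi(y)\ge e^{-1/y}$, because $\ln y\ge1-1/y$.

**Lemma 3.4.** *Suppose that for each $k\in[n]$ there are prices such that*
$$u_a(k)\ge\big(1-\psi(p_a(T)/k)-\varepsilon\big)f_a(T)\quad\text{for all } a \text{ and } T. \tag{1}$$
*If the audiences form the $\lambda$-family, then the ranking is $(1-e^{-(1-\lambda)}-\varepsilon)$-influential and $(1-e^{-\lambda}-\varepsilon)$-proportional.*

*Proof.* Let $\lambda>0$ and let $T$ be a plan for $C$. Then $\frac\lambda n\sum_{v\in C}p_v(T)\le|T|\le k|C|/n$. So the average of $p_v(T)/k$ over $C$ is at most $1/\lambda$. By Jensen's inequality, the average of $\psi(p_v(T)/k)$ is at most $\psi(1/\lambda)=e^{-\lambda}$, and (1) gives proportionality.

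Now let $\lambda<1$ and let $T$ attain $\mathrm{OPT}_k$. Then $p_{[n]}(T)/k\le1/(1-\lambda)$, and (1) gives the influence bound. The two excluded endpoint claims are trivial. □

## 4 PROPORTIONAL REFINEMENT OF SUBMODULAR FUNCTIONS

We first describe an idealized procedure, for which we claim no running time. In this section the $f_a$ may be any nonnegative monotone submodular functions. Each position is filled from the lottery that maximizes the Nash welfare of the *expected marginal gains*.

**Algorithm 1** Proportional Refinement

> **for** $t=1$ to $n$ **do**
>
> 1. Let $Y_{t-1}=\{X_1,\dots,X_{t-1}\}$ and $\mu^t_{ai}=\mathbb E[f_a(Y_{t-1}\cup\{i\})-f_a(Y_{t-1})]$. Call $a$ *active* if $\mu^t_a\ne0$.
> 2. Choose a probability vector $d^t$ maximizing $\sum_{a\text{ active}}w_a\ln\langle d,\mu^t_a\rangle$.
> 3. Draw $X_t\sim d^t$, independently of the earlier draws.
>
> **Output:** the nodes in order of first appearance, followed by the rest.

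The expectation in step 1 is over the earlier draws, so the vectors $d^t$ are deterministic.

**Theorem 4.1.** *For every $k$, there are prices such that Algorithm 1 satisfies*
$$u_a(k)\ge(1-e^{-k/p_a(T)})f_a(T)$$
*for all $a$ and $T$, where $e^{-k/0}=0$. In particular, (1) holds with $\varepsilon=0$.*

*Proof.* Put $p^t_{ai}=\mu^t_{ai}/\langle d^t,\mu^t_a\rangle$ for active $a$, and $p^t_{ai}=0$ otherwise. The derivative of the objective from $d^t$ towards the $i$-th unit vector is $\sum_{a\text{ active}}w_a(p^t_{ai}-1)$, which is at most 0 by optimality. Hence the $p^t$ are prices, and so is $p=\frac1k\sum_{t\le k}p^t$.

Let $g_t=f_a(T)-\mathbb Ef_a(Y_t)$. Since $Y_k\subseteq S_k$, we may assume $g_k>0$. For $t\le k$, submodularity gives
$$0<g_{t-1}\le\mu^t_a(T)=p^t_a(T)\,(g_{t-1}-g_t).$$
Therefore $g_t\le g_{t-1}e^{-1/p^t_a(T)}$. Multiply these inequalities and use $\sum_{t\le k}1/p^t_a(T)\ge k/p_a(T)$. □

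Diversity is measured in [22] by the share of the seeds that lie in each community. For separated communities, the draws of Algorithm 1 have exactly the right shares in expectation.

**Corollary 4.2.** *In the IC model with $\lambda=1$, suppose that no edge joins $C$ and its complement. Then $\Pr[X_t\in C]=|C|/n$ for all $t$.*

*Proof.* Assume $C\ne[n]$ and use induction on $t$. For each node $v$, there is a positive probability that all earlier draws avoid its side, so $v$ is active.

The matrix $Q_{iv}=d^t_ip^t_{vi}$ is therefore column-stochastic. We have $Qw\le d^t$ and both sides sum to 1, so $d^t=Qw$. Since $Q_{iv}=0$ when $i$ and $v$ lie on different sides, $d^t(C)=w(C)=|C|/n$. □

## 5 BALLOTS: SAMPLING PRICES WITHOUT ESTIMATING THEM

We return to the IC model, where each step of Algorithm 1 involves about $n^2$ ratios of probabilities. We replace these by a sampling procedure. For $x\in\mathbb R^n_{\ge0}$, define the concave function
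$$F_a(x)=\mathbb E\big[1-e^{-x(R_a)}\big].$$
In the procedure below, the strictly positive vector $x$ is the seed mass committed so far. The probability vector $d$ is a proposed direction, $\kappa>0$ is a look-ahead distance, and $\gamma\in(0,1)$.

**Algorithm 2** Ballot$(x,d,\kappa,\gamma)$

> Draw an audience $a\sim w$ and set $B=\emptyset$.
>
> **repeat** with a fresh copy $R$ of $R_a$ and a fresh $\xi\sim\mathrm{Exp}(1)$:
>
> - (*old*) If $\xi\le x(R)$, **return** $B$ with probability $\gamma$.
> - (*new*) If $x(R)<\xi\le x(R)+\kappa d(R)$, **return** $B$.
> - (*missed*) Otherwise, set $B\leftarrow B\cup R$ with probability $\gamma$.

Define
$$D_a=F_a(x+\kappa d)-F_a(x),\qquad \theta_a=D_a+\gamma F_a(x),$$
$$\mu_{ai}=\mathbb E\big[\mathbf 1_{i\in R_a}\,e^{-x(R_a)-\kappa d(R_a)}\big],\qquad q_{ai}=\frac{\kappa\mu_{ai}}{\theta_a+\gamma\mu_{ai}} .$$
Note that $\theta_a>0$. The numbers $q_{ai}$ will play the role of the one-step prices $p^t_{ai}$.

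**Lemma 5.1.** *For every $a$ and $i$, $\Pr[i\in B\mid a]=\frac\gamma\kappa q_{ai}$. Moreover, $\sum_id_iq_{ai}\le1$.*

*Proof.* Each trial ends the procedure with probability $\theta_a$, and adds a set containing $i$ with probability $\gamma\mu_{ai}$. These events are disjoint. The second occurs before the first with probability $\gamma\mu_{ai}/(\theta_a+\gamma\mu_{ai})$, which proves the first claim. The second follows from
$$\theta_a\ge D_a=\mathbb E\big[e^{-x(R_a)-\kappa d(R_a)}\big(e^{\kappa d(R_a)}-1\big)\big]\ge\kappa\sum_id_i\mu_{ai}.\qquad\square$$

The next lemma says that an audience catches up quickly with any seed set that is cheap for it.

**Lemma 5.2.** *Let $f_a(T)>0$ and put $z(x)=1-F_a(x)/f_a(T)$. For $0<h\le\kappa$,*
$$z(x+hd)\le\Big(1-\frac h{q_a(T)+\kappa}\Big)z(x)+\frac{h\gamma}\kappa .$$

*Proof.* Drop the subscript $a$, and write $f=f(T)$, $F=F(x)$ and $g=f-F-D$. We claim that
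$$(q(T)+\kappa)(D+\gamma f)\ge\kappa(f-F). \tag{2}$$
If $g\le0$, this follows from $D\ge f-F$. So let $g>0$.

For every set $R$ and every $y\ge0$,
$$\mathbf 1_{T\cap R\ne\emptyset}-(1-e^{-y})\le|T\cap R|\,e^{-y}.$$
Put $y=x(R)+\kappa d(R)$ and take expectations to get $g\le\mu(T)$. Consequently,
$$q(T)\ge\frac{\kappa\mu(T)}{\theta+\gamma\mu(T)}\ge\frac{\kappa g}{\theta+\gamma g}\ge\frac{\kappa g}{D+\gamma f},$$
where the last step uses $\theta+\gamma g=D+\gamma(f-D)$. The left side of (2) is thus at least $\kappa g+\kappa D=\kappa(f-F)$, which proves the claim.

By concavity, $F(x+hd)-F(x)\ge hD/\kappa$. By (2), $D/f\ge\kappa z(x)/(q(T)+\kappa)-\gamma$. Combining these two inequalities proves the lemma. □

For running times, we use unit-cost real arithmetic and sampling, with $G$ stored as read-only lists of in-edges. We assume that an audience, and a uniform member of it, can be drawn in constant time. This is immediate for the $\lambda$-family. Put
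$$M=m+n,\qquad \pi_i=\frac{1+\mathrm{indeg}(i)}M,$$
so that $\pi$ is a probability vector.

**Lemma 5.3.** *Suppose that $x\ge\nu\pi$ with $0<\nu\le M$, and that each coordinate of $x$ and $d$ can be read in constant time. Then a ballot can be generated in expected time $O(M/(\nu\gamma))$ with $O(n)$ memory.*

*Proof.* In each trial, draw $\xi$ first and generate $R$ by a backward search. Abort as soon as the discovered nodes have $x$-mass at least $\xi$, since the trial is then known to be old.

Let $R'$ be the set of discovered nodes, excluding the one that caused the abort, if any. Then $x(R')\le\min\{\xi,x(R)\}$. Processing $R'$ takes time $O(M\pi(R'))=O(Mx(R')/\nu)$. The constant overhead is absorbed in this bound unless $R'$ is empty, in which case the trial is old.

A trial is old with probability $F_a(x)$, and $\mathbb E\min\{\xi,y\}=1-e^{-y}$. Hence a trial has expected cost $O(MF_a(x)/\nu)$. The expected number of trials is $1/\theta_a\le1/(\gamma F_a(x))$. By Wald's identity the expected total cost is the product of these two quantities, and $F_a(x)$ cancels. Only the current search and $B$ are stored. □

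## 6 PROPRANK - PROPORTIONAL INFLUENCE MAXIMIZATION

### 6.1 The PropRank Algorithm

PropRank scores each node by the number of ballots that name it. It commits seed mass in small steps, favouring nodes with high scores. The scores are reset whenever the committed mass doubles.

Given $\varepsilon\in(0,1)$, let $\eta\le1/16$ be the largest power of two such that
$$\eta\big(14+\log_2(1/\eta)\big)\le\varepsilon .$$
Let $\gamma=\eta^2$, and let $h$ be the largest power of two that is at most $\eta^3/\ln n$.

**Algorithm 3** PropRank

> **Input:** graph $G$, weighted audiences, accuracy $\varepsilon$.
>
> Draw independent uniform times $\tau_j\in[j-1,j)$ for $j\in[n]$.
>
> Set $t=\eta$ and $x=\eta\pi$. If $\tau_1<\eta$, draw $X_1\sim\pi$.
>
> **for** each *phase* $b=\eta,2\eta,4\eta,\dots$ with $b<n$, set $\mathbf s=0$ and $\kappa=\eta b$, and repeat the following *step* while $t<\min\{2b,n\}$:
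>
> 1. Let $W=\sum_i(1+\eta)^{s_i}$ and $d_i=(1-\eta)(1+\eta)^{s_i}/W+\eta\pi_i$.
> 2. If some $\tau_j$ lies in $[t,t+h)$, draw $X_j\sim d$.
> 3. Let $B=\mathrm{Ballot}(x,d,\kappa,\gamma)$.
> 4. Set $x\leftarrow x+hd$ and $t\leftarrow t+h$. Add 1 to $s_i$ for each $i\in B$.
>
> **Output:** the nodes in order of first appearance in $X_1,\dots,X_n$, followed by the rest.

All integers and all phase boundaries are multiples of $h$. Throughout phase $b$ we have $h\le\kappa$, $\gamma/\kappa=\eta/b$ and $x\ge\eta b\pi$. Write $x^{(t)}$ for the value of $x$ at time $t$, with $x^{(0)}=0$. Write $q^r_{ai}$ and $\kappa_r$ for the quantities of Section 5 at step $r$.

We first show that the one-step prices are nearly feasible on average.

**Lemma 6.1.** *After the first $N$ steps of phase $b$,*
$$\mathbb E\max_is_i\le\frac{\ln n}{\eta(1-\eta)}+\frac{\eta N}{(1-\eta)^2b}.$$
*Moreover, summing over these steps, every node $i$ satisfies*
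$$\mathbb E\sum_rh\sum_aw_aq^r_{ai}\le\frac{\eta b+hN}{(1-\eta)^2}.$$

*Proof.* A step multiplies $W$ by at most $1+\frac\eta{1-\eta}d(B)$. By Lemma 5.1, the expectation of $d(B)$ given the past is at most $\eta/b$. Hence
$$\mathbb EW\le n\exp\Big(\frac{\eta^2N}{(1-\eta)b}\Big).$$
We have $\max_is_i\cdot\ln(1+\eta)\le\ln W$ and $\ln(1+\eta)\ge\eta(1-\eta)$. Jensen's inequality now gives the first bound.

Lemma 5.1 also gives $\mathbb Es_i=\frac\eta b\,\mathbb E\sum_r\sum_aw_aq^r_{ai}$. To obtain the second bound, multiply the first by $hb/\eta$ and use $h\ln n\le\eta^3$. □

**Theorem 6.2.** *For every IC network, every weighted family of audiences and every $k\in[n]$, there are prices for which the output of PropRank satisfies (1).*

*Proof.* We pass from the ranking to the vector $x$, construct the prices, and then bound the loss of each audience.

*Rounding.* The times $\tau_j$ and the draws $X_j$ do not affect the path of $x$. Given that path, the $X_j$ are independent, and $X_j$ has law $x^{(j)}-x^{(j-1)}$. So $X_1,\dots,X_k$ all miss a fixed set $R$ with conditional probability at most $e^{-x^{(k)}(R)}$. Since $S_k$ contains these draws,
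$$u_a(k)\ge\mathbb EF_a(x^{(k)}). \tag{3}$$

*Prices.* Let $b_0$ be the power of two in $[\eta k,2\eta k)$. From now on, $r$ ranges over the steps in the time interval $[b_0,k)$. These steps have total length at least $(1-2\eta)k$ and satisfy $\kappa_r\le\eta k$. They belong to at most $\log_2(1/\eta)$ phases, whose values of $b$ sum to at most $2k$. Put
$$\bar q_{ai}=\frac1k\sum_rhq^r_{ai},\qquad c_1=\frac{1+2\eta}{(1-\eta)^2},\qquad p_{ai}=\frac{\mathbb E\bar q_{ai}}{c_1}.$$
Summing Lemma 6.1 over these phases gives $\sum_aw_ap_{ai}\le1$. So the $p_{ai}$ are prices.

*Loss.* Fix $a$ and $T$. We may assume $f_a(T)>0$. Apply Lemma 5.2 at each step $r$, starting from $z\le1$. The multiplicative factors lie in $[0,1]$, and the additive terms sum to at most $\eta$ in each phase. Thus, on every run,
$$z(x^{(k)})\le\exp\Big(-\sum_r\frac h{q^r_a(T)+\kappa_r}\Big)+\eta\log_2(1/\eta).$$
By the Cauchy–Schwarz inequality,
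$$\sum_r\frac h{q^r_a(T)+\kappa_r}\ge\frac{(1-2\eta)^2k^2}{k\bar q_a(T)+\eta k^2}=\frac1Y,\qquad\text{where } Y=\frac{\bar q_a(T)/k+\eta}{(1-2\eta)^2}.$$
Since $e^{-1/Y}\le\psi(Y)$ and $\psi$ is concave,
$$\mathbb Ez(x^{(k)})\le\psi(\mathbb EY)+\eta\log_2(1/\eta).$$
We have $\mathbb EY\le c\,(p_a(T)/k+\eta)$, where
$$c=\frac{c_1}{(1-2\eta)^2}\le\frac{1+2\eta}{1-6\eta}\le1+13\eta .$$
Concavity and $\psi(0)=0$ give $\psi(cy)\le c\,\psi(y)\le\psi(y)+13\eta$. Together with the Lipschitz bound, this yields
$$\mathbb Ez(x^{(k)})\le\psi(p_a(T)/k)+14\eta+\eta\log_2(1/\eta)\le\psi(p_a(T)/k)+\varepsilon .$$
Now (1) follows from (3). □

### 6.2 Computational Complexity

**Theorem 6.3.** *PropRank can be implemented in expected time $O((m+n)\varepsilon^{-7}\log^2n)$ with $O(n)$ working memory.*

*Proof.* The vectors $x$ and $d$ are kept implicitly. Maintain $W$, the weights $(1+\eta)^{s_i}$, and the sum $Z$ of $h/W$ over all steps so far. While $s_i$ is unchanged, $x_i$ grows by
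$$(1-\eta)(1+\eta)^{s_i}\Delta Z+\eta\pi_i\Delta t .$$
For each node, store the values of $x_i$, $Z$ and $t$ at the last change of $s_i$. Any coordinate of $x$ or $d$ can then be read in constant time. Line 4 costs $O(1+|B|)$, which is covered by the cost of generating $B$.

By Lemma 5.3 with $\nu=\eta b$, a step of phase $b$ has expected cost $O(M/(\eta^3b))$, apart from drawing $X_j$. The phase has at most $b/h=O(b\eta^{-3}\log n)$ steps, and resetting the scores takes $O(n)$ time. So each of the $O(\log(n/\eta))$ phases has expected cost $O(M\eta^{-6}\log n)$.

To draw the $X_j$, keep the nodes in an array sorted by score, with a linked list of the blocks of equal score. Incrementing a score takes one swap to the boundary of its block. To sample by weight, scan the blocks, choose one according to its total weight, and pick a uniform member. By Lemma 6.1 the expected number of blocks is $O(\eta^{-2}\log n)$. Sampling from $\pi$ takes $O(\log n)$ time using prefix sums. There are only $n$ draws, so their cost is dominated by that of the phases.

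The total is $O(M\eta^{-6}\log n\log(n/\eta))$. Since $1/\eta=O(\varepsilon^{-1}\log(2/\varepsilon))$, the time bound follows. Every structure used has size $O(n)$. □

Combining Theorems 6.2 and 6.3 with Lemma 3.4 gives our main positive result.

**Corollary 6.4.** *For every IC network, $\lambda\in[0,1]$ and $\varepsilon\in(0,1)$, PropRank with the $\lambda$-family outputs a random ranking that is*
$$(1-e^{-(1-\lambda)}-\varepsilon)\text{-influential}\quad\text{and}\quad(1-e^{-\lambda}-\varepsilon)\text{-proportional}.$$
*It takes expected time $O((m+n)\varepsilon^{-7}\log^2n)$ and $O(n)$ working memory.*

Labels can be used when they are available. Given a partition of the nodes, take each part $C$ as an audience of weight $|C|/n$. By (1), at every budget the expected spread within each part is at least $1-1/e-\varepsilon$ times the best achievable there with $\lfloor k|C|/n\rfloor$ seeds. The running time does not depend on the number of parts. This is a version of the benchmark of [21], in expectation and with shares rounded down.

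## 7 OPTIMALITY OF THE TRADE-OFF

We use the gap version of maximum coverage established by Feige [9, Theorem 5.3 and its proof]. For every constant $\zeta>0$, given a set system and an integer $\ell$, it is NP-hard to distinguish the following cases.

- *Yes:* some $\ell$ sets cover all the elements.
- *No:* any $\ell$ sets leave at least a fraction $1/e-\zeta$ of the elements uncovered.

**Theorem 7.1.** *Let $\alpha,\beta\in[0,1]$ be constants with $(1-\alpha)(1-\beta)<1/e$. Unless NP = RP, no algorithm with polynomial expected running time can, given an IC network and $k$, output a random set of at most $k$ seeds that is $\alpha$-influential and weakly $\beta$-proportional at that budget.*

*Proof.* Choose constants $\delta,\zeta>0$, with $1/\delta$ an integer, such that
$$\sqrt{(1-\alpha+\delta)(1-\beta+2\delta)/e}+\delta\le1/e-2\zeta. \tag{4}$$
Take a coverage instance with $J\ge\ell$ sets and $N$ elements, each of which lies in some set. We may assume $\ell\ge1/\delta$, since otherwise exhaustive search takes polynomial time. Put
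$$k=\ell+1,\qquad A=2k^2/\delta,\qquad K=(2J+N+k+A)/\delta,$$
$$n_0=2J+(K+1)N,\qquad L=2kn_0,\qquad \rho=A/(LN).$$
Note that $\rho N\le A/K\le\delta$.

*The network.* There are two parts, each with one node per set. Each element has $K$ nodes in part 1 and one node in part 2. Within each part, a set node has edges of probability 1 to all nodes of its elements. Finally, there are $L$ *listeners*, and every element node of part 2 has an edge of probability $\rho$ to every listener. Thus $n=n_0+L$, which is polynomial in the size of the instance.

Run the supposed algorithm to obtain $S$. For $j=1,2$, form a list $\mathcal L_j$ of sets from the seeds in part $j$, replacing each element node by a set containing that element. Then $|\mathcal L_1|+|\mathcal L_2|\le k$. Let $z_j$ be the fraction of the elements that $\mathcal L_j$ leaves uncovered. Suppose that we are in the Yes case.

*Influence controls part 1.* We have $\mathrm{OPT}_k\ge KN$, while
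$$I(S)\le(1-z_1)KN+2J+N+k+A\le(1-z_1+\delta)KN .$$
Hence $\mathbb Ez_1\le1-\alpha+\delta$.

*Proportionality controls part 2.* Let $C$ be the set of listeners that are seeded with probability at most $\delta\rho N$. At most $k/(\delta\rho N)=L/(2k)$ listeners lie outside $C$, so
$$|C|\ge n-L/k\ge n\ell/k .$$
The set nodes in part 2 of a cover of size $\ell$ therefore form a plan $T$ for $C$. Every $v\in C$ satisfies
$$f_v(T)=1-(1-\rho)^N\ge(1-\delta)\rho N,\qquad \mathbb Ef_v(S)\le(1-\mathbb Ez_2+\delta)\rho N .$$
Weak proportionality now gives $\mathbb Ez_2\le1-\beta+2\delta$.

*Recovering a good cover.* Extend each list greedily to length $k$. Each added set covers at least a fraction $1/\ell$ of what remains. The new uncovered fractions thus satisfy $z_j'\le z_je^{-(k-|\mathcal L_j|)/\ell}$, and so $z_1'z_2'\le z_1z_2/e$.

Take the better list and delete the entry with the fewest uniquely covered elements. This loses a fraction at most $1/k\le\delta$. The remaining $\ell$ sets leave uncovered a fraction
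$$z\le\sqrt{z_1z_2/e}+\delta .$$
By Cauchy–Schwarz and (4), $\mathbb Ez\le1/e-2\zeta$. By Markov's inequality, $z<1/e-\zeta$ with probability at least $\zeta$.

In the No case this event is impossible. Stopping the algorithm after $2/\zeta$ times its expected-time bound leaves success probability at least $\zeta/2$ in the Yes case. Hence NP = RP. □

In particular, a polynomial-time algorithm that keeps the full factor $1-1/e$ for spread cannot guarantee any constant $\beta>0$, unless NP = RP.

## 8 FIXED RANKINGS

Proposition 3.2 rules out fixed rankings when communities claim their full shares. If the shares are scaled down by a constant, suitable seed sets exist by [12], but that construction is not polynomial-time in general. We combine its rounding scheme with a lottery that is easy to compute for submodular utilities. Put
$$\mathrm{loss}_a(S,T)=1-\min\{1,f_a(S)/f_a(T)\},$$
with value 0 if $f_a(T)=0$.

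**Theorem 8.1.** *Given value oracles for nonnegative monotone submodular functions $f_a$, one can find in expected polynomial time a fixed ranking such that, for all $k$ and $T$,*
$$\sum_aw_a\,\mathrm{loss}_a(S_k,T)\le256\,|T|/k .$$

*Proof.* Let $H_a(i,S)=\mathrm{loss}_a(S,S\cup\{i\})$. Submodularity and the subadditivity of $y\mapsto y/(f_a(S)+y)$ give
$$\mathrm{loss}_a(S,T)\le\sum_{i\in T}H_a(i,S).$$
Submodularity also gives $\sum_{i\in U}H_a(i,U\setminus\{i\})\le1$ for every set $U$. Suppose that $i$ and the $\ell$ draws forming $S$ are independent with a common law. By exchangeability, $\mathbb EH_a(i,S)\le1/(\ell+1)$.

*A lottery.* Fix an integer $\ell\ge1$ and a nonempty subfamily $\mathcal A$ of audiences. Give every node weight 1 and run $N=\lceil(\ell+1)\log_2n\rceil$ rounds. In round $r$, let $d$ be the normalized node weights, form $S^r$ from $\ell$ independent draws from $d$, and put
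$$g^r_i=\frac1{w(\mathcal A)}\sum_{a\in\mathcal A}w_aH_a(i,S^r).$$
Redraw until $\langle d,g^r\rangle\le2/(\ell+1)$, which takes at most two attempts in expectation. Then multiply the weight of each node $i$ by $1+g_i^r\ge2^{g^r_i}$.

The final total weight is at most $ne^{2N/(\ell+1)}$. It follows that $\frac1N\sum_rg^r_i\le4/(\ell+1)$ for all $i$.

*Rounding, as in [12].* Each $a\in\mathcal A$ marks the $\lfloor N/4\rfloor$ rounds with the smallest $f_a(S^r)$. Select a round $r$ that is marked by weight at most $w(\mathcal A)/4$. For an audience that did not mark it, the loss of $S^r$ against any $T$ is at most four times the average loss over the rounds. The total weighted loss of these audiences is thus at most $16\,w(\mathcal A)|T|/(\ell+1)$.

Keep $S^r$ and repeat on the audiences that marked round $r$, if there are any. In stage $j\ge1$, use $\ell=\lfloor k2^{-j}\rfloor$. Then $w(\mathcal A)\le4^{1-j}$, so the stage contributes loss at most $64\cdot2^{-j}|T|/k$. Stop at the first stage with $\ell=0$, where this bound holds trivially for all remaining audiences. The union of the sets kept has size at most $k$ and total loss at most $64|T|/k$.

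Finally, list the sets obtained for budgets $1,2,4,\dots$ in order, omitting repeats and appending unused nodes. The top $k$ nodes contain the set for some budget larger than $k/4$. □

For IC networks, the oracles can be built from $O(n/\delta^2)$ sampled live-edge graphs. By Hoeffding's inequality and a union bound, all values are then accurate to within $\delta/2$ with high probability. In that event the theorem holds with $f_a(S_k)+\delta$ in place of $f_a(S_k)$.

## 9 CONCLUSION

In the independent cascade model, and unless NP = RP, the polynomial-time trade-off between influence and proportionality is $(1-\alpha)(1-\beta)=1/e$. A random ranking computed in near-linear expected time, without labels, approaches any chosen point of this curve for all communities and all budgets.

We have not evaluated PropRank experimentally, and its dependence on $\varepsilon$ is large. Three questions remain. Can that dependence be reduced to $\varepsilon^{-2}$? Can the fixed ranking of Section 8 be found in near-linear time? And does a near-linear-time guarantee survive if communities may propose lotteries in place of fixed plans?
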